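\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
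\DeclareMathOperator\supp{supp}
\DeclareMathOperator\Hom{Hom}
\DeclareMathOperator\End{End}
\DeclareMathOperator\adj{adj}

\begin{document}

\title{Group Cross-Correlations and the Boundary of the Orbit Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  When a group does not act transitively, a group convolutional layer only combines values within each orbit. We determine when such layers account for all equivariant operators with this property, for proper actions of Lie groups on manifolds and smooth operators between sections of equivariant vector bundles. For a linear Lie group, networks of cross-correlations approximate all these operators, together with the first derivatives of their outputs, if and only if the orbit space has no boundary. In that case one hidden layer suffices for derivatives of every order. Otherwise no depth suffices, but one additional differential layer does. For linear operators, the only obstruction is boundary along which the dimension of the orbits drops. In its absence, every such operator of order zero is exactly a cross-correlation with a continuous measure-valued filter.
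\end{abstract}

\section{Introduction}
\label{sec:intro}

The linear layers of a group convolutional neural network in the sense of \citet{CW16} are cross-correlations with a filter $\omega$. For transitive actions with compact stabilizers this is hardly a restriction: \citet{KT18}, \citet{CGW19}, and \citet{Aro22} showed that, under suitable regularity hypotheses, every equivariant linear layer has this form. \citet{Flu26} extended cross-correlations to actions $G \curvearrowright B$ that need not be transitive. His filters depend on a point $b \in B$ and are only required to be equivariant under conjugation. The receptive field of $b$ stays inside the orbit $G.b$, so the operators to compare with are the \emph{orbitwise} ones. He lifts orbitwise integral transforms to cross-correlations using continuous choices of group elements carrying one point to another. As we will see in \cref{sec:comparison}, such choices are impossible near a point where the orbit type changes, such as a collinear configuration of particles. So it remained open whether the filters found on the individual orbits fit together.

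In the present paper we settle this question for smooth proper actions and smooth operators on smooth sections. The answer depends only on the boundary of the orbit space $G \backslash B$. For a linear Lie group $G$, our \cref{thm:universality} shows that networks of cross-correlations approximate all orbitwise equivariant operators in $C^1$ if and only if this boundary is empty. If it is empty, one hidden layer gives approximation in $C^\infty$. For example, for $\mathrm{SE}(3)$ acting on configurations of $n \geq 2$ points this happens exactly when $n \geq 4$. If there is a boundary, one further layer, given by a differential operator, restores universality. \Cref{thm:linear} is the corresponding convolution theorem for linear operators, where mirrors are harmless and only the remaining part of the boundary matters. Derivatives are relevant whenever the output of a network is to be differentiated, as when forces are computed from an energy. We treat neither non-proper actions nor operators that mix different orbits.

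Universality of group convolutional networks was studied by \citet{Yar22}, \citet{KS20}, \citet{SII22}, and, in a categorical setting, \citet{Mar26}. Non-transitive actions are allowed by \citet{KS20}, but only on products of a homogeneous space with a trivial $G$-space. Kernel constraints for non-transitive actions appear in \citep{Fin20} and, for groupoids, in \citep{IJP26}. To our knowledge, none of these works addresses derivatives across a change of orbit type. Without derivatives the boundary is invisible, and we include this easier statement for comparison.

The idea behind our positive results comes from commutative algebra. By a theorem of \citet{Aus62}, if a finite linear group has no pseudo-reflections, then every operator on polynomials that is linear over the invariants belongs to the skew group algebra. \citet[Lemma 4.1.3]{SV17} give a version for reductive groups whose orbits are closed and free outside codimension two, and codimension estimates of this kind for orthogonal representations go back to \citet{Sch80}. In \cref{sec:extension} we prove a counterpart for smooth functions that tolerates mirrors, and we extend it to non-linear operators in the absence of mirrors. We derive the main theorems in \cref{sec:networks}. Finally, in \cref{sec:maps} we obtain a rigidity theorem for orbit-preserving maps.

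\section{Networks of Cross-Correlations}
\label{sec:setting}

We begin with an example. Let $G = \mathrm{SO}(3)$ act on $B = \R^3$, and think of a smooth map $S \colon \R^3 \to \R^{3 \times 3}$ as a stress field. The mean normal stress on the sphere through $b$ is
\[
  T(S)(b) \coloneqq \int_{S^2} \langle S(|b|\theta)\theta, \theta \rangle \, d\theta .
\]
Here and below, spheres and compact groups carry their invariant probability measures unless another measure is named. The operator $T$ is linear, equivariant, and bounded in the uniform norm, and it only reads $S$ on the orbit of $b$. Suppose we had
\[
  T(S)(b) = \int_G \omega(h, b)\big(h^{-1} S(hb) h\big) \, dh
\]
for a continuous filter $\omega$. For $S(b) = bb^{\top} - \frac13 |b|^2 I$ we have $h^{-1}S(hb)h = S(b)$. With $\ell_b \coloneqq \int_G \omega(h,b)\,dh$ we would get $\ell_b(S(b)) = \frac23 |b|^2$, and hence
\[
  \ell_0\big(\theta\theta^{\top} - \tfrac13 I\big) = \tfrac23
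\]
for every unit vector $\theta$. This is absurd, as the left-hand side has mean zero. We will see that the same failure occurs for $\mathrm{SO}(3)$ acting on pairs of vectors, and that it cannot occur for three or more vectors.

\subsection{Generalization to Proper Actions}

Throughout, $G$ is a Lie group acting smoothly and properly on a manifold $B$, both second countable. We call $G$ \emph{linear} if it has a faithful finite-dimensional representation. The letters $E$ and $F$ denote smooth $G$-equivariant real vector bundles over $B$, and $\Gamma(E)$ is the Fr\'echet space of \emph{smooth} sections. Following \citet{Flu26}, we associate to $f \in \Gamma(E)$ the \emph{Mackey section}
\[
  \tilde f(h, b) \coloneqq h^{-1}.f(h.b) \in E_b .
\]
By properness, equivariant bundles have invariant fiber metrics. Such a metric on $B \times \mathfrak g$, with the adjoint action on the Lie algebra $\mathfrak g$, determines left Haar measures $\mu_b = \lambda(b)\mu$ on $G$. Here $\mu$ is a fixed left Haar measure, $\lambda$ is smooth, and $\mu_{g.b} = c_{g*}\mu_b$ for the conjugation $c_g(h) = ghg^{-1}$.

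A \emph{filter} is a smooth family of linear maps $\omega(h,b) \colon E_b \to F_b$, compactly supported in $h \in G$ locally uniformly in $b \in B$, that satisfies the constraint of \citet[Section 2.3]{Flu26}:
\begin{equation}
  \label{eq:constraint}
  \omega\big(ghg^{-1}, g.b\big)(g.v) = g.\omega(h,b)(v).
\end{equation}
It defines the $G$-equivariant \emph{cross-correlation}
\[
  (\omega \star f)(b) \coloneqq \int_G \omega(h,b)\big(\tilde f(h,b)\big)\, d\mu_b(h).
\]

\begin{definition}[Networks]
  An \emph{activation} is a smooth equivariant map $\sigma \colon E \to F$ over the identity of $B$, acting on sections by $f \mapsto \sigma \circ f$. A \emph{network} is an operator obtained from finitely many cross-correlations and activations by composition and by pairing $f \mapsto (N_1 f, N_2 f)$. It is \emph{shallow} if it has the form $f \mapsto \sigma \circ (\omega \star f)$ with $\sigma$ polynomial on each fiber.
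\end{definition}

\begin{definition}[Orbitwise Operators]
  An \emph{orbitwise operator} is a smooth $G$-equivariant map $\Phi \colon \Gamma(E) \to \Gamma(F)$ such that $\Phi(f)(b)$ only depends on $f|_{G.b}$, for each $b \in B$.
\end{definition}

Smoothness means that all iterated directional derivatives exist and are jointly continuous \citep{Ham82}. For linear maps it is the same as continuity. Every network is an orbitwise operator.

We say that $\Phi$ is a \emph{$C^r$-limit} of a class of operators if, for all compact sets $\cF \subset \Gamma(E)$ and $C \subseteq B$ and all $\varepsilon > 0$, the class contains an $N$ such that the derivatives of $\Phi(f) - N(f)$ up to order $r$ are smaller than $\varepsilon$ on $C$ for all $f \in \cF$. If this holds for every $r$, we speak of a \emph{$C^\infty$-limit}.

\subsection{Boundary Points}

The stabilizer $G_b$ is compact, and it acts on the normal space $T_bB / T_b(G.b)$ preserving an inner product. We write $W_b$ for the orthogonal complement of the fixed vectors in this representation. The points with $W_b = 0$ are called \emph{regular}, and they form a dense open set.

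\begin{definition}[Boundary Points]
  We call $b$ a \emph{boundary point} if $W_b \neq 0$ and $G_b$ is transitive on the unit sphere of $W_b$. A boundary point is a \emph{mirror point} if $\dim W_b = 1$ and a \emph{collapsing point} if $\dim W_b \geq 2$.
\end{definition}

These are the points above the strata of codimension one in $G \backslash B$. The boundary of the orbit space is the closure of these strata \citep[Section 2.2]{GL14}, so it is empty exactly when there are no boundary points. A boundary point is collapsing exactly when its orbit has smaller dimension than the nearby regular orbits.

\begin{examples}
  Let $d \geq 2$ in (i) and (ii).
  \begin{enumerate}[(i)]
  \item Let $\mathrm{O}(d)$ act on $(\R^d)^n$ with $n \geq 1$. At a tuple $b$ of rank $j$ the stabilizer is $\mathrm{O}(d-j)$, and $W_b$ consists of $n-j$ copies of $\R^{d-j}$. So there are collapsing points for $n < d$, only mirror points for $n = d$, and no boundary points for $n > d$. For $\mathrm{SO}(d)$ there are collapsing points for $n<d$ and no boundary points for $n \geq d$.
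  \item The actions of $\mathrm{E}(d)$ and $\mathrm{SE}(d)$ on $n+1$ points reduce to (i) by fixing the center of mass. Likewise, the action of $\mathrm{SO}^+(1,3)$ on $n+1$ four-momenta with future timelike sum reduces to that of $\mathrm{SO}(3)$ on $n$ vectors.
  \item Discrete groups have no collapsing points. For $n \geq 2$, the symmetric group acting on $(\R^d)^n$ has mirror points if and only if $d = 1$.
  \end{enumerate}
\end{examples}

\subsection{Universality and Convolution Theorems}

\begin{theorem}[Universality]
  \label{thm:universality}
  Let a linear Lie group $G$ act smoothly and properly on $B$.
  \begin{enumerate}[(i)]
  \item Every orbitwise operator is a $C^0$-limit of shallow networks.
  \item If there are no boundary points, then every orbitwise operator is a $C^\infty$-limit of shallow networks.
  \item If there is a boundary point, then some orbitwise operator $\Gamma(TB) \to \Gamma(TB)$ is not a $C^1$-limit of networks.
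  \item Every orbitwise operator is a $C^\infty$-limit of operators $\cD \circ N$, where $N$ is a shallow network and $\cD$ is an equivariant linear differential operator.
  \end{enumerate}
\end{theorem}

The hidden bundle, the degree of the activation, and the order of $\cD$ are allowed to depend on the accuracy.

For linear operators we also ask for exact representations. In order to include operators such as the identity, we merge $\omega(-,b)$ and $\mu_b$ into one object. A \emph{measure-valued filter} is a family of $\Hom(E_b,F_b)$-valued Radon measures $\omega_b$ on $G$, compactly supported locally uniformly in $b$, such that
\begin{equation}
  \label{eq:constraintMeasure}
  \omega_{g.b} = g \circ (c_{g*}\omega_b) \circ g^{-1}.
\end{equation}
It is \emph{continuous} if $b \mapsto \int_G \xi \, d\omega_b$ is a continuous section for each continuous function $\xi$ on $G$. We regard $\omega_b$ as a linear map $C(G,E_b) \to F_b$, and the associated cross-correlation sends $f$ to $b \mapsto \omega_b\big(\tilde f(-,b)\big)$.

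A linear operator $T$ has \emph{order zero} if for each compact $C \subseteq B$ there are a compact $C' \subseteq B$ and a constant $c$ with $\sup_C |Tf| \leq c \sup_{C'} |f|$ for all $f$. For compact $G$, we call $T$ \emph{bandlimited} if $Tf = T\big(\int_G \beta(g)\, g.f \, dg\big)$ for all $f$, where $\beta$ is some matrix coefficient of a finite-dimensional representation.

\begin{theorem}[Convolution Theorem]
  \label{thm:linear}
  Let a Lie group $G$ act smoothly and properly on $B$. The following are equivalent, where the operators act between arbitrary equivariant vector bundles.
  \begin{enumerate}[(i)]
  \item There are no collapsing points.
  \item Every linear orbitwise operator is a $C^\infty$-limit of cross-correlations.
  \item Every linear orbitwise operator of order zero is a $C^2$-limit of networks.
  \item Every linear orbitwise operator of order zero is the cross-correlation with a continuous measure-valued filter.
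  \end{enumerate}
  If $G$ is compact, then they are also equivalent to the following.
  \begin{enumerate}[(i), start=5]
  \item Every bandlimited linear orbitwise operator is the cross-correlation with a smooth filter.
  \end{enumerate}
\end{theorem}

\subsection{Mackey Sections on Tubes}
\label{sec:tubes}

Let $b \in B$, let $K \coloneqq G_b$, and let $V$ be the normal space at $b$. By the slice theorem \citep{Pal61}, the orbit of $b$ has an invariant open neighborhood $B' \cong G \times_K V$, called a \emph{tube}. We identify $x \in V$ with $[e,x]$, so that $b$ becomes $0$. The representation $W_x$ is the same for $K \curvearrowright V$ as for $G \curvearrowright B$, and for $x \in W_b$ it is also the same for $K \curvearrowright W_b$. So the absence of boundary points or of collapsing points passes from $B$ to $V$ and $W_b$. A compactly supported $K$-invariant smooth function $V \to [0,1]$ extends to a $G$-invariant smooth function on $B$ vanishing outside $B'$, which we call a \emph{cutoff}.

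We choose $K$-equivariant trivializations $E|_V \cong V \times E_0$ and $F|_V \cong V \times F_0$, where $E_0 = E_b$ and $F_0 = F_b$. Then $f \mapsto \tilde f$ identifies $\Gamma(E|_{B'})$ with the space of smooth maps $G \times V \to E_0$ satisfying
\begin{equation}
  \label{eq:mackey}
  \tilde f(h, k.x) = k.\tilde f(hk, x) \quad \text{for all } k \in K.
\end{equation}
This identification respects $C^r$-convergence on compact sets.

\section{Obstructions at the Boundary}
\label{sec:obstructions}

The example in \cref{sec:setting} rests on the following observation.

\begin{lemma}
  \label{thm:invariantSections}
  For any network $N$ there is an activation $\sigma$ such that $N(f) = \sigma \circ f$ for all $G$-invariant sections $f$.
\end{lemma}

\begin{proof}
  If $f$ is invariant, then $\tilde f(h,b) = f(b)$. So a cross-correlation acts on $f$ by the bundle map $\int_G \omega(h,b)\,d\mu_b(h)$. As networks preserve invariant sections, the claim passes to compositions and pairings.
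\end{proof}

\subsection{Mean Flux and Mean Stress}

Let $b$ be a boundary point. In a tube at $b$ we write $V = V^K \oplus W$ and $x = (y,w)$, and we set $n \coloneqq \dim W$. We view $W$ as an orthogonal summand of $E_0 = T_bB$, with orthogonal projection $\Pi_W$. For a vector field $f$ we define
\begin{align*}
  a(f)(g.x)
  &\coloneqq \frac{1}{|w|} \int_{|\theta| = 1} \big\langle \tilde f(g, y, |w|\theta), \theta \big\rangle \, d\theta
  \\
  &= \int_{\mathrm{O}(W)} \int_0^1 t^{n-1} \big(\operatorname{div}_w \Pi_W \tilde f\big)(g, y, t\,ow) \, dt \, do ,
\end{align*}
where $\theta \in W$ and the equality is the divergence theorem. By \eqref{eq:mackey} this is a well-defined function of $g.x$. The second formula extends it to $w = 0$ and shows that $a \colon \Gamma(TB) \to C^\infty(B')$ is continuous, linear, and equivariant. As $K$ is transitive on spheres in $W$, the value at a point with $w \neq 0$ only depends on $f$ along the orbit of that point.

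Let $\chi$ be a cutoff that equals $1$ near $b$, and let $X$ be the invariant vector field with $\tilde X(g,x) = \chi(x) w$.

\begin{proposition}
  \label{thm:flux}
  The map $\Phi(f) \coloneqq \sin(a(f)) X$ is an orbitwise operator that is not a $C^1$-limit of networks.
\end{proposition}

\begin{proof}
  The map $\Phi$ is smooth and equivariant. It is orbitwise since $X$ vanishes where $w = 0$. Now restrict all sections to a neighborhood of $0$ in $W$. There we have $\Phi(tX)(w) = \sin(t) w$. For a network, \cref{thm:invariantSections} gives $N(tX)(w) = \sigma(w, tw)$, whose derivative at $w=0$ is an affine function of $t$. But the sine is not a limit of affine functions on $[0,\pi]$.
\end{proof}

\begin{proposition}
  \label{thm:stress}
  Suppose $b$ is a collapsing point. Then
  \[
    T \colon \Gamma(\End TB) \to C^\infty(B), \quad S \mapsto \chi \, a(SX)
  \]
  is a linear orbitwise operator of order zero. No operator that agrees with $T$ on invariant sections is a $C^2$-limit of networks or the cross-correlation with a continuous measure-valued filter.
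\end{proposition}

\begin{proof}
  The first claim follows from the formula
  \[
    T(S)(g.x) = \chi(x)^2 \int_{|\theta|=1} \big\langle \tilde S(g,y,|w|\theta)\theta, \theta \big\rangle \, d\theta ,
  \]
  which also holds for $w = 0$ by continuity. Let $q(w) \coloneqq ww^{\top} - \frac1n |w|^2 \Pi_W$, and let $S$ be the invariant section with $\tilde S = \chi q$. Near $0 \in W$ we have $T(S)(w) = (1 - \frac1n)|w|^2$, whose Laplacian is $2(n-1) \neq 0$. For a network, \cref{thm:invariantSections} gives
  \[
    N(S)(w) - N(0)(w) = \sigma(w, q(w)) - \sigma(w, 0) = \ell(q(w)) + O(|w|^3)
  \]
  with a linear form $\ell$. The entries of $q$ are harmonic, so the Laplacian of this function vanishes at $0$. This excludes $C^2$-approximation.

  A continuous measure-valued filter would give $T(S)(w) = \ell_w(q(w))$ near $0$, where the total mass $\ell_w$ of $\omega_w$ is continuous in $w$. Then $\ell_0(q(\theta)) = 1 - \frac1n$ for all unit vectors $\theta$, whereas $q$ has mean zero on the sphere.
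\end{proof}

\Cref{thm:flux} proves \cref{thm:universality}.(iii). \Cref{thm:stress} shows that each of the conditions (ii)--(v) in \cref{thm:linear} implies (i). For (v) we precompose $T$ with averaging over $G$, which makes it bandlimited.

\subsection{Comparison to Earlier Constructions}
\label{sec:comparison}

Before we turn to the positive results, we explain why two earlier approaches break down at any point $b$ that is not regular, whether or not it is a boundary point. We work in a tube at $b$.

\begin{remark}
  The lifting in \citep[Section 4.4]{Flu26} uses continuous maps $\theta$ with $\theta(c',c).c = c'$, defined on sets of pairs of points in a common orbit. No such map exists on a neighborhood of $(b,b)$ in the space of these pairs. Indeed, $\theta(k.tx, tx) \in kK_x$ for $k \in K$, $x \in V$, and small $t > 0$. Hence $\theta(b,b) \in kK_x$ for all $k$ and $x$, which forces $K$ to act trivially on $V$.
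\end{remark}

\begin{remark}
  For scalar filters, the bi-equivariance constraint of \citet{CGW19} includes $\omega(hk,b) = \omega(h,b)$ for $k \in K$. If a function $f$ vanishes on $G.b$, then the derivative of $\omega \star f$ at $b$ in a direction $w \in W_b$ is $\int_G \omega(h,b)\, df(h.w) \, d\mu_b(h)$. Substituting $hk$ for $h$ and averaging over $K$ shows that it vanishes. So not even the identity is a $C^1$-limit of bi-equivariant cross-correlations, and \cref{thm:linear} depends on having the weaker constraint \eqref{eq:constraint}.
\end{remark}

\section{Extension across Non-Regular Orbits}
\label{sec:extension}

In this section $K$ is a compact Lie group with identity component $K^0$, and $V$ and $U$ are finite-dimensional orthogonal representations of $K$. The points of $V$ have finitely many conjugacy classes of stabilizers. The regular points are those whose stabilizer lies in the smallest class, which is called \emph{principal} \citep[Chapter IV]{Bre72}.

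A \emph{covariant} is an equivariant map with values in $U$. Let $\phi_1, \dots, \phi_l$ generate the polynomial covariants on $V$ as a module over the invariant polynomials, and let
\[
  A(x) \colon \R^l \to U, \quad a \mapsto \textstyle\sum_i a_i \phi_i(x).
\]
Let $\pi$ be the map on $V_\C$ whose components are real generators of the invariant polynomials. Its image is an irreducible affine variety of dimension $\dim K \backslash V$. We use the following three classical results.

\begin{enumerate}[(A)]
\item Each non-empty fiber of $\pi$ contains a \emph{minimal} vector $v$, meaning one of least norm in its $K_\C$-orbit. The orbit of a minimal vector is closed, and its stabilizer is $(K_v)_\C$ \citep{KN79,Sch89}.
\item Every smooth covariant on $V$ has the form $x \mapsto A(x)a(x)$ with $a$ smooth and invariant \citep{Poe76}. Applying this to $\R^j \oplus V$ and using a partition of unity, we may allow parameters in any manifold.
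\item A smooth function on an open subset of $\R^n$ is a smooth multiple of a given polynomial if and only if its Taylor series at each point is divisible by that polynomial. These multiples form a closed ideal \citep[Chapter VI]{Mal66}.
\end{enumerate}

\subsection{Gram Determinants}

Let $H$ be a principal stabilizer and let $m \coloneqq \dim U^H$. If $\Theta$ is a matrix whose $m$ columns are homogeneous polynomial covariants, then we call the homogeneous invariant polynomial $\delta \coloneqq \det(\Theta^{\top}\Theta)$ a \emph{Gram determinant}. The value of a covariant at $x$ lies in $U^{K_x}$, which has dimension at most $m$. So wherever $\delta \neq 0$ we have
\begin{equation}
  \label{eq:projection}
  \Theta \adj(\Theta^{\top}\Theta)\, \Theta^{\top} = \delta \, \Pi ,
\end{equation}
where $\Pi(x)$ is the orthogonal projection onto $U^{K_x}$.

\begin{lemma}
  \label{thm:span}
  For $x \in V$ the image of $A(x)$ is $U^{K_x}$. If $v \in V_\C$ is minimal and $K_v$ is principal, then some Gram determinant is non-zero at $v$. In particular, there is a non-zero Gram determinant.
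\end{lemma}

\begin{proof}
  Let $v$ be minimal and $\xi \in U^{K_v}$. By (A), the assignment $k.v \mapsto k.\xi$ is a regular map on the closed subvariety $K_\C.v$. We extend it to a polynomial map, average over $K$, and split the result into real and imaginary homogeneous parts. This shows that the values at $v$ of the homogeneous covariants span $(U^{K_v})_\C$. The bilinear extension of the inner product is non-degenerate on this space, which gives the second claim. The other claims follow since real vectors are minimal: the squared Hermitian norm dominates the absolute value of the invariant quadratic form, with equality on $V$.
\end{proof}

The next lemma is a form of the codimension estimates of \citet{Sch80}. We give a direct proof of the statement we need.

\begin{lemma}
  \label{thm:commonFactor}
  Let $p$ be an irreducible real polynomial dividing all Gram determinants. Then there is a boundary point $x \in V$ such that $p$ vanishes on $K^0.V^{K_x}$.
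\end{lemma}

\begin{proof}
  As a factor of a non-zero homogeneous invariant, $p$ is homogeneous and the line $\R p$ is preserved by $K^0$. A compact connected group has no non-trivial real characters, so $p$ is $K^0$-invariant. Hence $\bar p \coloneqq \prod_{k \in K/K^0} k.p$ is invariant, and all Gram determinants vanish on its complex zero set. The image $Z$ of this zero set under $\pi$ is a non-empty hypersurface in $\pi(V_\C)$. So its components have dimension $\dim K \backslash V - 1$.

  Any point of $Z$ is $\pi(v)$ for a minimal vector $v = x + iy$. Differentiating $|\exp(it\zeta)v|^2$ at $t = 0$ gives $\langle \zeta x, y \rangle = 0$ for all $\zeta$ in the Lie algebra of $K$. So $y$ is normal to $K.x$, and the slice theorem yields
  \[
    K_v = K_x \cap K_y = K_{x + \varepsilon y}
  \]
  for small $\varepsilon > 0$. By \cref{thm:span} this group is not principal. Thus $Z$ is covered by the finitely many irreducible varieties $Z_L \coloneqq \overline{\pi(V_\C^L)}$, where $L$ runs through the non-principal stabilizers of points of $V$ up to conjugacy.

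  The points with stabilizer $L$ form a non-empty open subset of $V^L$. So one of them, say $x$, realizes the generic rank $\dim Z_L$ of $\pi|_{V_\C^L}$. Write the normal space to $K.x$ as $V_x \oplus W_x$, where $V_x \subseteq V^L$. The differential $d\pi_x$ vanishes along the orbit, and it vanishes on $W_x$ by $L$-invariance. Therefore
  \[
    \dim Z_L \leq \dim V_x = \dim K \backslash V - \dim L \backslash W_x \leq \dim K \backslash V - 1 .
  \]
  It follows that some $Z_L$ is a component of $Z$, and that $\dim L \backslash W_x = 1$ for this $L$. So $x$ is a boundary point and $\bar p$ vanishes on $V^L$. Then some factor $k.p$ vanishes on $V^L$, and $k^{-1}.x$ is the required point.
\end{proof}

\begin{proposition}
  \label{thm:rational}
  Suppose $V$ has no collapsing points. Let $R$ be a rational function on $V$ that is bounded near each mirror point, and suppose that $\delta R$ is a polynomial for every Gram determinant $\delta$. Then $R$ is a polynomial.
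\end{proposition}

\begin{proof}
  Otherwise, write $R$ in lowest terms and let $p$ be an irreducible factor of its denominator. Then $p$ divides all Gram determinants. The point $x$ provided by \cref{thm:commonFactor} is a mirror point. In the notation of the previous proof, $K^0.(x + V_x)$ therefore contains a smooth real hypersurface through $x$, and $p$ vanishes on it. As $R$ is bounded near $x$, its numerator vanishes on this hypersurface near $x$ as well. But the common zeros of two coprime polynomials have codimension at least two.
\end{proof}

The following consequence is a variant of the known fact that a faithful representation with non-trivial principal stabilizers has boundary \citep{GL14}.

\begin{corollary}
  \label{thm:kernel}
  If $V$ has no collapsing points, then the stabilizer of each regular point is the kernel of the representation $V$.
\end{corollary}

\begin{proof}
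  Take $U = V$. By \eqref{eq:projection} and \cref{thm:rational}, the map $\Pi$ agrees on a dense open set with a polynomial. This polynomial is bounded, hence constant. As $\Pi(x)x = x$, it is the identity.
\end{proof}

\subsection{A Hartogs Theorem for Smooth Covariants}

We now pass from rational functions to smooth ones. We call a point \emph{free} if its stabilizer is trivial.

\begin{theorem}[Extension of Linear Forms]
  \label{thm:hartogs}
  Let $K$ act on a manifold $M$ without collapsing points, and suppose the set $M_0$ of free points is dense. Let $\psi \colon M_0 \to U^*$ be a map. Suppose that for each smooth covariant $u \colon M \to U$ the function $\psi(u)$ has a smooth extension to $M$, which vanishes at each mirror point where $u$ vanishes. Then $\psi$ extends smoothly to $M$.
\end{theorem}

\begin{proof}
  Extensions are unique, so the claim is local. We prove it near a point $x_0$ with stabilizer $L$. By induction on the dimension and the number of components of $L$, we may assume that it holds near all points whose stabilizer is conjugate to a proper subgroup of $L$.

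  Let $K \times_L (V_0 \oplus W)$ be a tube at $x_0$, where $W = W_{x_0}$. A local section $s$ of $K \to K/L$ provides a chart
  \[
    \iota \colon Y \times W \to M, \quad (y, w) \mapsto s(y_1).(y_2, w),
  \]
  where $y = (y_1,y_2)$ ranges over $Y \coloneqq \R^{\dim K/L} \times V_0$. We set $\psi'(y,w) \coloneqq \psi(\iota(y,w)) \circ s(y_1)$. By induction, $\psi'$ extends smoothly to $Y \times (W \setminus 0)$. A polynomial $L$-covariant $\phi$ on $W$ gives the $K$-covariant $k.(y_2,w) \mapsto k.\phi(w)$ on the tube. Multiplying it by cutoffs, we see that $\psi'(\phi)$ extends smoothly to $Y \times W$.

  If $W = 0$, then $L$ is trivial and constant covariants prove the claim. If $\dim W = 1$, then $L$ has order two. For $\xi$ in the $(+1)$-eigenspace of $U$ we use the constant covariant $\xi$. For $\xi$ in the $(-1)$-eigenspace we use the covariant $w\xi$. The function $w\psi'(\xi)$ is smooth and vanishes at the mirror points $w = 0$, so $\psi'(\xi)$ is smooth.

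  Now let $\dim W \geq 2$ and fix $\xi \in U$. We consider the non-zero Gram determinants $\delta$ for $L$ acting on $W$. At free points $\Pi$ is the identity. So \eqref{eq:projection} shows that each
  \[
    z_\delta \coloneqq \delta \, \psi'(\xi)
  \]
  extends smoothly to $Y \times W$. For $j \in \mathbb{Z}$, let $z_{\delta,j}(y,-)$ be the homogeneous term of degree $j + \deg \delta$ in the Taylor series of $z_\delta(y,-)$ at $0$. From $\delta' z_\delta = \delta z_{\delta'}$ we obtain $\delta' z_{\delta,j} = \delta z_{\delta',j}$. Hence the rational function
  \[
    R_j(y,-) \coloneqq z_{\delta,j}(y,-) / \delta
  \]
  does not depend on $\delta$.

  The ideal $\delta\, C^\infty(W \setminus 0)$ contains $z_\delta(y,-)$. It is invariant under dilations, and it is closed by (C). Moreover, we have
  \[
    z_{\delta,j}(y,w) = \lim_{t \searrow 0} t^{-j - \deg\delta} \Big( z_\delta(y,tw) - \sum_{i<j} z_{\delta,i}(y,tw) \Big)
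  \]
  in $C^\infty(W \setminus 0)$. By induction on $j$, each $z_{\delta,j}(y,-)$ lies in this ideal, so $R_j(y,-)$ is locally bounded on $W \setminus 0$. As $\dim W \geq 2$, the origin is not a mirror point. Thus $R_j(y,-)$ is a polynomial by \cref{thm:rational}.

  The coefficients of $R_j(y,-)$ are smooth in $y$, since multiplication by $\delta$ is an injective linear map between finite-dimensional spaces of homogeneous polynomials. So the Taylor series of $z_\delta$ at each point $(y,0)$ is divisible by $\delta$. At all other points we know this already. By (C), the function $\psi'(\xi) = z_\delta / \delta$ extends smoothly to $Y \times W$.
\end{proof}

\subsection{Generalization to Non-Linear Functions}

Let $F_0$ be a finite-dimensional vector space. We call a smooth map $\eta \colon V \times \R^l \to F_0$ \emph{admissible} if $\eta(x,a)$ only depends on $x$ and $A(x)a$. We say that a smooth map on $V \times \R^l$ or $V \times U$ is \emph{fiberwise polynomial} if it is a polynomial of bounded degree in the second argument.

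The kernel of $A(x)$ varies with $x$ and jumps in dimension. So we need a method of polynomial approximation that preserves invariance along every subspace at once. The following one is related to the polynomial expansion of ridge functions by \citet{LS75}.

\begin{lemma}
  \label{thm:harmonics}
  On any compact set and for any $r$, an admissible map can be approximated in $C^r$ by fiberwise polynomial admissible maps.
\end{lemma}

\begin{proof}
  Let $\eta$ be admissible and let $\Sigma \subset \R^l \times \R$ be the sphere of large radius $\varrho$. We regard $\eta(x,-)$ as a function of $(a,t) \in \Sigma$, and we let $\eta_j(x,-)$ be its projection onto the spherical harmonics of degree at most $j$. Then $\eta_j \to \eta$ in $C^\infty(V \times \Sigma)$. Each $\eta_j$ is even in $t$. Substituting $t^2 = \varrho^2 - |a|^2$, it becomes a fiberwise polynomial map on $V \times \R^l$. The open upper hemisphere is a smooth graph, so $\eta_j \to \eta$ in $C^\infty(V \times \{|a| < \varrho\})$.

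  Two points $(a,t)$ and $(a',t')$ of $\Sigma$ lie in the same orbit of the subgroup $\mathrm{O}(\ker A(x) \oplus \R)$ if and only if $A(x)a = A(x)a'$. So $\eta(x,-)$ is invariant under this subgroup. The projection commutes with all orthogonal maps, so $\eta_j(x,-)$ is invariant too. Hence the derivatives of the polynomial $\eta_j(x,-)$ along $\ker A(x)$ vanish on a ball, and thus everywhere.
\end{proof}

\begin{proposition}
  \label{thm:factorization}
  Let $\eta$ be admissible and fiberwise polynomial. Then there are a non-zero invariant polynomial $\rho$ on $V$ and a fiberwise polynomial map $\Psi \colon V \times U \to F_0$ with
  \begin{equation}
    \label{eq:factorization}
    \rho(x)\, \eta(x,a) = \Psi(x, A(x)a).
  \end{equation}
  If $V$ has no boundary points, then we can take $\rho = 1$. If $V$ has no collapsing points and $\eta$ is linear in $a$, then we can take $\rho = 1$ and $\Psi$ linear in its second argument.
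\end{proposition}

\begin{proof}
  Let $\delta = \det(\Theta^{\top}\Theta)$ be a non-zero Gram determinant. The columns of $\Theta$ are polynomial combinations of the $\phi_i$. So \eqref{eq:projection} provides a polynomial matrix $J$ with $AJA = \delta A$. If $\eta$ has degree at most $j$ in $a$, then $\rho \coloneqq \delta^j$ and
  \[
    \Psi(x,\xi) \coloneqq \delta(x)^j \, \eta\big(x, J(x)\xi/\delta(x)\big)
  \]
  are as required, since all denominators cancel.

  For the remaining claims, $H$ is the kernel of $V$ by \cref{thm:kernel}, and all covariants take values in $U^H$. So we may replace $K$ by $K/H$ and $U$ by $U^H$, composing $\Psi$ with the projection $U \to U^H$ at the end. Then free points are dense, and $A(x)$ is surjective at these points by \cref{thm:span}. Homogeneous parts and components of admissible maps are admissible. So we may also assume that $\eta$ is real-valued and homogeneous of degree $j$ in $a$.

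  At each free point there is now a unique symmetric $j$-linear form $\psi(x)$ on $U$ with $\eta(x,a) = \psi(x)(A(x)a, \dots, A(x)a)$. It suffices to extend $\psi$ smoothly to $V$. The functions $\psi(\phi_{i_1}, \dots, \phi_{i_j})$ are constant multiples of the coefficients of $\eta$. So by (B), the function $\psi(u_1, \dots, u_j)$ extends smoothly for all smooth covariants $u_1, \dots, u_j$.

  If there are no boundary points, then the vanishing condition of \cref{thm:hartogs} is void. Applying that theorem to the first argument shows that $\psi(\xi_1, u_2, \dots, u_j)$ extends smoothly for each constant $\xi_1 \in U$. We then apply it to the second argument, and so on. After $j$ steps we have extended $\psi$.

  If $j = 1$ and $u = Aa$, then the extension of $\psi(u)$ is $x \mapsto \eta(x,a(x))$. By admissibility it vanishes wherever $u$ does. So in this case \cref{thm:hartogs} also applies in the presence of mirror points.
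\end{proof}

\section{Orbitwise Operators as Networks}
\label{sec:networks}

We now complete the proofs of both main theorems. Let $\Phi$ be an orbitwise operator on a tube $G \times_K V$, with the notation of \cref{sec:tubes}. On the Fr\'echet space $\cU \coloneqq C^\infty(G, E_0)$ we have the commuting actions
\[
  (\sL_g \xi)(h) \coloneqq \xi(g^{-1}h)
  \quad \text{and} \quad
  (\sR_k \xi)(h) \coloneqq k.\xi(hk)
\]
of $G$ and $K$, and we set $\sC_k \coloneqq \sL_k \sR_k$. By \eqref{eq:mackey}, sections of $E$ are the same as smooth covariants $u \colon V \to \cU$ with respect to $\sR$, where $u(x) = \tilde f(-,x)$. We write $\Phi_V(u) \colon V \to F_0$ for the restriction of $\Phi(f)$ to $V$. As $\Phi$ is orbitwise, $\Phi_V(u)(x)$ only depends on $x$ and $u(x)$. For $u_f(g,x) \coloneqq \sL_{g^{-1}} \tilde f(-,x)$, equivariance and \eqref{eq:mackey} give
\begin{align}
  \label{eq:slice}
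  \widetilde{\Phi(f)}(g,x) &= \Phi_V(u_f(g,-))(x),
  \\
  \label{eq:conjugation}
  u_f(gk^{-1}, k.x) &= \sC_k u_f(g,x).
\end{align}

\subsection{Approximation on a Tube}
\label{sec:approxTube}

We fix a compact set $\cF$ of sections, an order $r$, and a compact set $Q \times D \subseteq G \times V$, where $QK = Q$ and $D$ is a closed ball about $0$. We write $\approx$ for approximation in $C^r(Q \times D)$, uniformly in $f \in \cF$, with an error that our choices make as small as we please.

\subsubsection{Reduction to Finitely Many Channels}

The maps $u_f$ with $f \in \cF$ form a compact subset of $C^\infty(G \times V, \cU)$. By \cref{thm:finiteRank}, they are uniformly approximated in this space by the maps $Pu_f$, where
\[
  P\xi = \int_G \omega_0(h)(\xi(h)) \, d\mu(h),
  \qquad
  \omega_0 \in C_c^\infty(G, \Hom(E_0, U)).
\]
Here $U \subseteq \cU$ is a finite-dimensional subspace preserved by $\sL_k$ and $\sR_k$ for $k \in K$, and $P$ commutes with these operators. As $\Phi_V$ is smooth, the chain rule shows that it acts continuously on smooth families of covariants parametrized by $G$. So \eqref{eq:slice} yields
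\[
  \widetilde{\Phi(f)}(g,x) \approx \Phi_V(Pu_f(g,-))(x).
\]

We apply \cref{sec:extension} to the representation $\sR$ on $U$. By (B) we can write $Pu_f(g,x) = A(x)a_f(g,x)$. Compact sets lift along continuous linear surjections of Fr\'echet spaces, so we can choose all $a_f$ in one compact subset of $C^\infty(G \times V, \R^l)$. The map
\begin{equation}
  \label{eq:eta}
  \eta(x,a) \coloneqq \Phi_V\big(\textstyle\sum_i a_i\phi_i\big)(x)
\end{equation}
is admissible, and we have $\Phi_V(u)(x) = \eta(x,a)$ whenever $u(x) = A(x)a$. Hence
\begin{equation}
  \label{eq:approxEta}
  \widetilde{\Phi(f)}(g,x) \approx \eta(x, a_f(g,x)).
\end{equation}

\subsubsection{Construction of the Activation}

Only a compact set of pairs $(x,a)$ occurs in \eqref{eq:approxEta}. On this set we approximate $\eta$ in $C^r$ by a map $\eta'$ having a factorization $\rho\, \eta' = \Psi(x,A(x)a)$ as in \eqref{eq:factorization}. There are four cases to consider.
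\begin{enumerate}[(a)]
\item For $r = 0$, note that $\eta$ descends to a continuous map on the compact set of the corresponding pairs $(x, A(x)a)$. The Stone--Weierstrass theorem provides a polynomial $\Psi$, and we take $\rho = 1$.
\item If there are no boundary points, then \cref{thm:harmonics} and \cref{thm:factorization} apply with $\rho = 1$.
\item If $\Phi$ is linear and there are no collapsing points, then \cref{thm:factorization} applies to $\eta' = \eta$, with $\rho = 1$ and $\Psi$ linear.
\item In general, \cref{thm:harmonics} and \cref{thm:factorization} apply with some non-zero invariant polynomial $\rho$.
\end{enumerate}
The averaging operator $(\cA z)(g,x) \coloneqq \int_K k^{-1}.z(gk^{-1},k.x)\,dk$ is a projection onto the maps satisfying \eqref{eq:mackey}, and it is bounded on $C^r(Q \times D)$. Let $z_f$ be the image of $\eta'(x,a_f(g,x))$ under $\cA$. Then \eqref{eq:approxEta} and \eqref{eq:conjugation} give
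\begin{equation}
  \label{eq:output}
  \widetilde{\Phi(f)} \approx z_f
  \quad \text{and} \quad
  \rho(x)\, z_f(g,x) = \bar\Psi(x, Pu_f(g,x)),
\end{equation}
where $\bar\Psi(x,\xi) \coloneqq \int_K k^{-1}.\Psi(k.x, \sC_k\xi)\,dk$ is equivariant with respect to $\sC$.

\subsubsection{Construction of the Filter}

The measure $\mu$ and the function $\lambda|_V$ are invariant under $K$, acting by conjugation and on $V$ respectively. So the equation $P\sC_k = \sC_k P$ amounts to
\begin{equation}
  \label{eq:omegaZero}
  \omega_0(khk^{-1}) \circ k = \sC_k \circ \omega_0(h).
\end{equation}
In case (c), the map $\omega(h,x) \coloneqq \bar\Psi(x,-) \circ \omega_0(h) / \lambda(x)$ therefore satisfies \eqref{eq:constraint} for $g \in K$ and $x \in V$. So it extends uniquely to a filter on the tube. By \eqref{eq:output}, the Mackey section of $\omega \star f$ is $z_f$.

In the other cases $G$ is linear. Every irreducible representation of $K$ occurs in a tensor power of a faithful real representation. So the representation $\sC$ on $U$ is a $K$-equivariant direct summand of a finite-dimensional representation $U'$ of $G$. We take $B \times U'$ as the hidden bundle. By \eqref{eq:omegaZero}, the map $\omega(h,x) \coloneqq \omega_0(h)/\lambda(x)$ extends to a filter on the tube, and the Mackey section of $\omega \star f$ is $Pu_f$. Composing $\bar\Psi$ with the projection $U' \to U$, we obtain an activation
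\[
  \sigma(g.x, g.\xi) \coloneqq g.\bar\Psi(x,\xi).
\]
By \eqref{eq:output}, the shallow network $N(f) = \sigma \circ (\omega \star f)$ has the Mackey section $\rho z_f$. This settles cases (a) and (b) on the tube.

In case (d) it remains to divide by $\rho$. Consider the components of the derivatives of $z_f(g,-)$ with respect to $g$, up to order $r$, for $g \in Q$ and $f \in \cF$. They lie in a compact $K$-invariant subset $\cZ \subset C^\infty(V)$. \Cref{thm:division} provides a scalar differential operator $\cD$ on $V$ such that $\cD(\rho z)$ is close to $z$ in $C^r(D)$ for all $z \in \cZ$. As $\rho$ and $\cZ$ are invariant, we may average $\cD$ over $K$. Acting in the variable $x$, it then preserves \eqref{eq:mackey} and commutes with left translations. So it defines an equivariant differential operator on the tube, and $\cD(N(f))$ approximates $\Phi(f)$.

\subsection{Gluing}

\begin{proof}[Proof of \cref{thm:universality} and of (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) in \cref{thm:linear}]
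  Let $\Phi$ be an orbitwise operator on $B$ and let $C \subseteq B$ be compact. We choose finitely many tubes $B_i$ with cutoffs $\chi_i$ that sum to $1$ near $C$, and cutoffs $\chi_i'$ that equal $1$ near $\supp \chi_i$. Then $\Phi_i(f) \coloneqq \Phi(\chi_i' f)|_{B_i}$ is an orbitwise operator on $B_i$. As $\Phi$ is orbitwise, we have
  \[
    \Phi(f) = \sum_i \chi_i \, \Phi_i(f|_{B_i}) \quad \text{near } C.
  \]
  We approximate each $\Phi_i$ on $C \cap \supp \chi_i$ as in \cref{sec:approxTube}. In cases (a) and (b), this approximates $\Phi$ by
  \[
    f \mapsto \sum_i (\chi_i \sigma_i) \circ \big((\chi_i' \omega_i) \star f\big),
  \]
  which is a shallow network with hidden bundle $B \times \bigoplus_i U_i'$. In case (c) we use the filter $\sum_i \chi_i \omega_i$. In case (d) we use the shallow network with components $(\chi_i'\sigma_i) \circ ((\chi_i'\omega_i) \star f)$, followed by the differential operator $(f_i)_i \mapsto \sum_i \chi_i \cD_i f_i$. Part (iii) of \cref{thm:universality} is \cref{thm:flux}, and the implication (ii) $\Rightarrow$ (iii) of \cref{thm:linear} is immediate.
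\end{proof}

\subsection{Lifting Linear Operators to Filters}

For the exact statements, we start from the bi-equivariant filter on each regular orbit. We show that these filters converge as we approach any other orbit.

\begin{proof}[Proof of (i) $\Rightarrow$ (iv) and (i) $\Rightarrow$ (v) in \cref{thm:linear}]
  Let $T$ be a linear orbitwise operator and let $b$ be regular. For $\xi \in C^\infty(G,E_b)$ there is a section $f$ with $\tilde f(-,b) = \int_{G_b} \sR_k \xi \, dk$, namely a constant covariant times a cutoff. We set $\omega_b(\xi) \coloneqq Tf(b)$, which is well-defined as $T$ is orbitwise. Then
  \begin{equation}
    \label{eq:exact}
    Tf(b) = \omega_b\big(\tilde f(-,b)\big)
  \end{equation}
  for all $f$. Moreover, \eqref{eq:constraintMeasure} follows from the equivariance of $T$ and the equation $\widetilde{g.f}(h, g.b) = g.\tilde f(g^{-1}hg, b)$.

  Now consider any tube $G \times_K V$ and a closed ball $D \subseteq V$ about $0$. We restrict $T$ to the tube using a cutoff that equals $1$ near $D$. By \cref{thm:kernel}, all regular points of $V$ have the same stabilizer $H$, which is normal in $K$. Let $\xi \in \cU$ lie in a finite-dimensional $\sR$-invariant subspace $U$, and let $\xi^H \coloneqq \int_H \sR_k\xi\,dk$. \Cref{thm:factorization}, applied to \eqref{eq:eta}, provides a smooth fiberwise linear map $\Psi$ on $V \times U$. In view of \cref{thm:span}, it satisfies
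  \begin{equation}
    \label{eq:fourier}
    \omega_x(\xi) = \Psi(x, \xi^H) \quad \text{for all regular } x \in D.
  \end{equation}

  Suppose $T$ has order zero, say $\sup_D |Tf| \leq c \sup_{C'} |f|$ for invariant fiber metrics. The set $Q \coloneqq \{h \in G \mid h.D \cap C' \neq \emptyset\}$ is compact by properness, and $QK = Q$. Multiplying $f$ by cutoffs that equal $1$ on $G.x$ and whose supports shrink to $G.x$, we get
  \[
    |Tf(x)| \leq c \sup_{C' \cap G.x} |f| \leq c \sup_{Q} \big|\tilde f(-,x)\big|
  \]
  for $x \in D$. So the $\omega_x$ with $x \in D$ regular are uniformly bounded measures supported in $Q$. By the Peter--Weyl theorem, the functions $\xi$ to which \eqref{eq:fourier} applies are dense in $C(Q,E_0)$. Hence $x \mapsto \omega_x$ has a weakly continuous extension to $D$. Since $D$ was arbitrary, we obtain an extension to $V$, and by \eqref{eq:constraintMeasure} to the tube. As regular points are dense, the extensions on different tubes agree, and \eqref{eq:constraintMeasure} and \eqref{eq:exact} hold on all of $B$. This proves (iv).

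  Suppose instead that $G$ is compact and $T$ is bandlimited. The operator $\sL_\beta \coloneqq \int_G \beta(g) \sL_g \, dg$ on $\cU$ has finite rank and a smooth integral kernel, and it commutes with $\sR$. Taking its image for $U$ in \eqref{eq:fourier}, we get
  \[
    \omega_x(\xi) = \omega_x(\sL_\beta \xi) = \Psi\big(x, (\sL_\beta\xi)^H\big).
  \]
  The right-hand side is integration against a density that is smooth on $G \times V$. Extending as before proves (v).
\end{proof}

\section{Orbit-Preserving Maps}
\label{sec:maps}

We close with an application of \cref{thm:hartogs} to transformation groups. For torus actions, \citet{HS91} showed that an equivariant orbit-preserving diffeomorphism has the form $b \mapsto \gamma(b).b$ with $\gamma$ smooth. A holomorphic analogue for equivariant maps and generic actions of reductive groups is used by \citet{KLS15}. The following statement needs neither commutativity nor equivariance.

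\begin{theorem}
  \label{thm:maps}
  Let $G$ act smoothly and properly on $B$, with dense free points and no collapsing points. Let $\tau \colon B \to B$ be a smooth map with $\tau(b) \in G.b$ for all $b$. Then there is a unique smooth map $\gamma \colon B \to G$ with $\tau(b) = \gamma(b).b$.
\end{theorem}

\begin{proof}
  The map $\gamma$ is determined at free points, so it suffices to construct it near a given point $b$. Composing $\tau$ with a group element, we may assume $\tau(b) = b$. Take a tube $G \times_K V$ at $b$ and a local section $s$ of $G \to G/K$ through $e$. As free points are dense, $K$ is a closed subgroup of $\mathrm{O}(V)$. Let $M$ be the product of a small neighborhood of $eK$ and a small open ball in $V$, with $K$ acting on the second factor only. For $(y,x) \in M$ we can write $\tau(s(y).x) = s(y').x'$, where $y'$ and $x' \in K.x$ depend smoothly on $(y,x)$.

  At free points we have $x' = k(y,x).x$ for a unique $k(y,x) \in K$. For a smooth covariant $u \colon M \to V$, the map $k(y,x).u(y,x) = u(y,x')$ extends smoothly to $M$ and vanishes wherever $u$ does. By \cref{thm:hartogs}, each row of the matrix $k$ extends smoothly to $M$. The extension takes values in $K$, and we set $\gamma(s(y).x) \coloneqq s(y')\,k(y,x)\,s(y)^{-1}$.
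\end{proof}

\begin{corollary}
  If two Lie groups $G$ and $G'$ act on $B$ as in \cref{thm:maps} and have the same orbits, then their action groupoids are isomorphic as Lie groupoids over $B$. In particular, $G_b \cong G'_b$ for all $b \in B$.
\end{corollary}

\begin{proof}
  Let $G$ act on the second factor of $G' \times B$, and apply \cref{thm:maps} to $(g',b) \mapsto (g',g'.b)$. We obtain a smooth map $\gamma$ with $g'.b = \gamma(g',b).b$. Exchanging the two groups gives a smooth map in the other direction. Over the dense set of points that are free for both actions, these maps define mutually inverse homomorphisms of groupoids. By continuity they do so everywhere.
\end{proof}

Collapsing points cannot be allowed in \cref{thm:maps}. For $\mathrm{SU}(2)$ acting on $\C^2$, the map $\tau(z) = iz$ preserves all orbits. A continuous $\gamma$ would be constant on rays and hence constant, but $iI \notin \mathrm{SU}(2)$.

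\begin{thebibliography}{99}

\bibitem[Aronsson(2022)]{Aro22}
Aronsson, J. 2022. Homogeneous vector bundles and $G$-equivariant convolutional neural networks. \emph{Sampling Theory, Signal Processing, and Data Analysis}, \textbf{20}. arXiv:2105.05400.

\bibitem[Auslander(1962)]{Aus62}
Auslander, M. 1962. On the purity of the branch locus. \emph{Amer. J. Math.}, \textbf{84}, 116--125.

\bibitem[Bredon(1972)]{Bre72}
Bredon, G.~E. 1972. \emph{Introduction to Compact Transformation Groups}. Academic Press.

\bibitem[Cohen \& Welling(2016)]{CW16}
Cohen, T., \& Welling, M. 2016. Group equivariant convolutional networks. In \emph{Proceedings of the 33rd International Conference on Machine Learning}.

\bibitem[Cohen et~al.(2019)]{CGW19}
Cohen, T., Geiger, M., \& Weiler, M. 2019. A general theory of equivariant CNNs on homogeneous spaces. In \emph{Advances in Neural Information Processing Systems 32}.

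\bibitem[Finzi et~al.(2020)]{Fin20}
Finzi, M., Stanton, S., Izmailov, P., \& Wilson, A.~G. 2020. Generalizing convolutional neural networks for equivariance to Lie groups on arbitrary continuous data. In \emph{Proceedings of the 37th International Conference on Machine Learning}.

\bibitem[Fluhr(2026)]{Flu26}
Fluhr, B. 2026. Group cross-correlations with faintly constrained filters. arXiv:2601.00045.

\bibitem[Gorodski \& Lytchak(2014)]{GL14}
Gorodski, C., \& Lytchak, A. 2014. On orbit spaces of representations of compact Lie groups. \emph{J. Reine Angew. Math.}, \textbf{691}, 61--100.

\bibitem[Haefliger \& Salem(1991)]{HS91}
Haefliger, A., \& Salem, \'E. 1991. Actions of tori on orbifolds. \emph{Ann. Global Anal. Geom.}, \textbf{9}, 37--59.

\bibitem[Hamilton(1982)]{Ham82}
Hamilton, R.~S. 1982. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.}, \textbf{7}, 65--222.

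\bibitem[H\"ormander(1990)]{Hor90}
H\"ormander, L. 1990. \emph{The Analysis of Linear Partial Differential Operators I}. Second edn. Springer.

\bibitem[Ibort et~al.(2026)]{IJP26}
Ibort, A., Jim\'enez-V\'azquez, M., \& P\'erez-Pardo, J.~M. 2026. Theory for groupoid equivariant neural networks: an approach for steerable CNNs on bounded domains. arXiv:2609.25987.

\bibitem[Kempf \& Ness(1979)]{KN79}
Kempf, G., \& Ness, L. 1979. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Mathematics 732, 233--243. Springer.

\bibitem[Kondor \& Trivedi(2018)]{KT18}
Kondor, R., \& Trivedi, S. 2018. On the generalization of equivariance and convolution in neural networks to the action of compact groups. In \emph{Proceedings of the 35th International Conference on Machine Learning}.

\bibitem[Kumagai \& Sannai(2020)]{KS20}
Kumagai, W., \& Sannai, A. 2020. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882.

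\bibitem[Kutzschebauch et~al.(2015)]{KLS15}
Kutzschebauch, F., L\'arusson, F., \& Schwarz, G.~W. 2015. An Oka principle for equivariant isomorphisms. \emph{J. Reine Angew. Math.}, \textbf{706}, 193--214.

\bibitem[Logan \& Shepp(1975)]{LS75}
Logan, B.~F., \& Shepp, L.~A. 1975. Optimal reconstruction of a function from its projections. \emph{Duke Math. J.}, \textbf{42}, 645--659.

\bibitem[Malgrange(1966)]{Mal66}
Malgrange, B. 1966. \emph{Ideals of Differentiable Functions}. Oxford University Press.

\bibitem[Maruyama(2026)]{Mar26}
Maruyama, Y. 2026. Foundations of equivariant deep learning: unifying graph and sheaf neural networks. arXiv:2607.03798.

\bibitem[Palais(1961)]{Pal61}
Palais, R.~S. 1961. On the existence of slices for actions of non-compact Lie groups. \emph{Ann. of Math.}, \textbf{73}, 295--323.

\bibitem[Po\'enaru(1976)]{Poe76}
Po\'enaru, V. 1976. \emph{Singularit\'es $C^\infty$ en pr\'esence de sym\'etrie}. Lecture Notes in Mathematics 510. Springer.

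\bibitem[Schwarz(1980)]{Sch80}
Schwarz, G.~W. 1980. Lifting smooth homotopies of orbit spaces. \emph{Publ. Math. IH\'ES}, \textbf{51}, 37--135.

\bibitem[Schwarz(1989)]{Sch89}
Schwarz, G.~W. 1989. The topology of algebraic quotients. In \emph{Topological Methods in Algebraic Transformation Groups}, Progress in Mathematics 80, 135--151. Birkh\"auser.

\bibitem[Sonoda et~al.(2022)]{SII22}
Sonoda, S., Ishikawa, I., \& Ikeda, M. 2022. Universality of group convolutional neural networks based on ridgelet analysis on groups. arXiv:2205.14819.

\bibitem[\v{S}penko \& Van~den Bergh(2017)]{SV17}
\v{S}penko, \v{S}., \& Van~den Bergh, M. 2017. Non-commutative resolutions of quotient singularities for reductive groups. \emph{Invent. Math.}, \textbf{210}, 3--67. Numbering as in arXiv:1502.05240.

\bibitem[Yarotsky(2022)]{Yar22}
Yarotsky, D. 2022. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.}, \textbf{55}, 407--474.

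\end{thebibliography}

\appendix

\section{Operators of Finite Rank}

We use the notation of \cref{sec:networks}, and we let $K \times K$ act on $\cU = C^\infty(G,E_0)$ by the operators $\sL_k\sR_{k'}$.

\begin{lemma}
  \label{thm:finiteRank}
  Let $\cZ \subset \cU$ be compact, let $\|\cdot\|$ be a continuous seminorm on $\cU$, and let $\varepsilon > 0$. Then there are a finite-dimensional $(K \times K)$-invariant subspace $U \subseteq \cU$ and a map $\omega_0 \in C_c^\infty(G, \Hom(E_0,U))$ such that
  \[
    P\xi \coloneqq \int_G \omega_0(h)(\xi(h))\,d\mu(h)
  \]
  commutes with $K \times K$ and satisfies $\|P\xi - \xi\| < \varepsilon$ for all $\xi \in \cZ$.
\end{lemma}

\begin{proof}
  We may enlarge $\cZ$ and the seminorm so that both are invariant. Convolution with a smooth approximate identity, followed by multiplication with a bump function, gives an operator that satisfies the estimate and has an integral kernel in $C_c^\infty(G \times G)$. We approximate this kernel in $C_c^\infty(G \times G)$ by a finite sum $\sum_i \alpha_i(h')\beta_i(h)$. By the Peter--Weyl theorem, we may choose each $\alpha_i$ so that its two-sided $K$-translates span a finite-dimensional space. The resulting operator still satisfies the estimate, and it takes values in a finite-dimensional invariant subspace $U$. Averaging its conjugates over $K \times K$ preserves both properties. The average has the stated form since $\mu$ is invariant under left and right translation by $K$.
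\end{proof}

\section{Division by Differential Operators}

\begin{lemma}
  \label{thm:division}
  Let $\rho$ be a non-zero polynomial on $\R^n$, let $\cZ \subset C^\infty(\R^n)$ be compact, let $D$ be a closed ball, let $r \geq 0$, and let $\varepsilon > 0$. Then there is a linear differential operator $\cD$ with smooth coefficients such that $\|\cD(\rho z) - z\|_{C^r(D)} < \varepsilon$ for all $z \in \cZ$.
\end{lemma}

\begin{proof}
  Let $\Lambda$ be a continuous linear form on the Banach space $C(\cZ, C^r(D))$ that vanishes on all maps $z \mapsto \cD(\rho z)$. By the Hahn--Banach theorem, it suffices to show that $\Lambda$ vanishes on the map $z \mapsto z$. For each multi-index $\alpha$,
  \[
    \Lambda_\alpha(c) \coloneqq \Lambda\big(z \mapsto c \, \partial^\alpha z / \alpha!\big)
  \]
  defines a distribution of order at most $r$ with support in $D$. We show that all $\Lambda_\alpha$ vanish, so that in particular $\Lambda_0(1) = 0$. With $\rho_\beta \coloneqq \partial^\beta \rho / \beta!$, the Leibniz rule gives
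  \begin{equation}
    \label{eq:leibniz}
    \sum_{\beta + \gamma = \alpha} \rho_\beta \Lambda_\gamma = 0 \quad \text{for all } \alpha.
  \end{equation}

  Suppose the union $Z$ of the supports of the $\Lambda_\alpha$ is non-empty, and let $I$ be the ideal of smooth functions vanishing on $Z$. A compactly supported distribution of order at most $r$ annihilates every function whose derivatives up to order $r$ vanish on its support \citep[Theorem 2.3.3]{Hor90}. So $I^{r+1}\Lambda_\alpha = 0$ for all $\alpha$.

  We order multi-indices by degree and then lexicographically. Some $\rho_\beta$ is a non-zero constant, so there is a least $\beta_0$ with $\rho_{\beta_0} \notin I$. The open set $O \coloneqq \{\rho_{\beta_0} \neq 0\}$ meets $Z$. Hence there is a largest $j \geq 0$ such that, for some $c \in I^j$, the distributions $\Lambda'_\alpha \coloneqq c\Lambda_\alpha|_O$ are not all zero. They satisfy \eqref{eq:leibniz}, and they are annihilated by $I$.

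  Let $\gamma_0$ be least with $\Lambda'_{\gamma_0} \neq 0$, and consider \eqref{eq:leibniz} for $\alpha = \beta_0 + \gamma_0$. Every term other than $\rho_{\beta_0}\Lambda'_{\gamma_0}$ has $\beta < \beta_0$ or $\gamma < \gamma_0$, and thus vanishes. So $\rho_{\beta_0}\Lambda'_{\gamma_0} = 0$, which is impossible as $\rho_{\beta_0}$ has no zeros in $O$.
\end{proof}

\end{document}
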